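\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dto}{\stackrel{\mathcal{D}}{\rightarrow}}

\title{A sharp criterion for stochastic boundedness of M-estimators
with applications to sets of $\epsilon$-optimal solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Argmin-theorems for non-convex criteria assume that the rescaled minimizers are
stochastically bounded. We show that for sums of i.i.d.\ random functions this
assumption can be checked on the one-dimensional marginals of the epi-limit $Z$.
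Suppose that the norming sequences are regular and that the negative part of a
single summand satisfies a tail condition of order $p>1$. Then all consistent
estimators which fit the data essentially as well as the true parameter are
stochastically bounded after rescaling if and only if
$\limsup_{|t|\to\infty}\PP(Z(t)\le 0)<\min\{1-1/p,\,1/2\}$.
No convexity, entropy bound or growth condition on the risk is needed. The
constant is optimal, and for $p=1$ not even a coercive quadratic limit suffices.
A version of the criterion holds without any convergence assumption and for
arbitrary Polish parameter spaces. As applications we obtain limit theorems for
sets of $\epsilon$-optimal solutions without a boundedness assumption and, for
power rates, tail bounds that are uniform in the sample size.
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be i.i.d.\ random variables on a complete probability space
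with values in a Polish space $\mathcal X$, and let $\Theta$ be a Polish space
with a distinguished point $\theta_0$. Consider a Borel function
$f:\mathcal X\times\Theta\to(-\infty,\infty]$ with $f(\cdot,\theta_0)=0$, to be
thought of as the loss at $\theta$ minus the loss at $\theta_0$. An
\emph{M-estimator} is an exact or approximate minimizer of
$$
 M_n(\theta):=\sum_{i=1}^n f(X_i,\theta).
$$
Its error is measured by a Borel map $g:\Theta\to E:=\RR^d$ with $g(\theta_0)=0$.
The basic case is $\Theta=\RR^d$ and $g(\theta)=\theta-\theta_0$. In an
infinite-dimensional model $g$ may be the distance from $\theta_0$.

Write $I_T(h):=\inf_T h$, with $\inf\emptyset=\infty$, and let $B(t,r)$ and
$\overline B(t,r)$ be the open and closed balls in $E$. The space $S$ of lower
semicontinuous (lsc) functions $h:E\to[-\infty,\infty]$ carries the
\emph{epi-topology} $\tau_e$, which is generated by the sets $\{I_G<a\}$ and
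$\{I_K>a\}$ with $G$ open, $K$ compact and $a\in\RR$. It is compact and
metrisable. Random elements of $S$ are called \emph{normal integrands}. The set
of \emph{$\epsilon$-optimal solutions} of $h\in S$ is
$A(h,\epsilon):=\{h\le I_E(h)+\epsilon\}$.

Given invertible $d\times d$ matrices $B_n$ and numbers $b_n>0$, let $Z_n$ be the
lsc regularisation of $t\mapsto\inf\{M_n(\theta)/b_n: g(\theta)=B_nt\}$. In the
basic case this function is $M_n(\theta_0+B_nt)/b_n$. We have $Z_n(0)\le0$ and
\begin{equation}\label{IG}
 I_G(Z_n)=\inf\{M_n(\theta)/b_n:\ B_n^{-1}g(\theta)\in G\}
 \quad\text{for all open }G\subseteq E.
\end{equation}
Partial infima of Borel functions over Borel sets are universally measurable
\cite[Proposition 7.47]{BS}. Hence $Z_n$ is a normal integrand, and all events
below are measurable.

Ferger \cite{Ferger} shows that $Z_n\dto Z$ in $(S,\tau_e)$ entails convergence
of the sets of $\epsilon$-optimal solutions in the upper Fell topology. This
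does not prevent the solutions from escaping to infinity. His limit theorems for
the Fell topology and for single solutions therefore assume stochastic
boundedness, as do the argmin-theorems in \cite{KP,VW,FR}. But boundedness of
$B_n^{-1}g(\hat\theta_n)$ is the statement that the estimator converges at the
rate $B_n$, and this is normally established by a separate argument. The known
exception is the convex case \cite{DKL,HP,Ferger21}. In general the local limit
seems unable to help, since it says nothing about the many scales between $B_n$
and $1$.

Our starting point is that each of these scales is the local scale $B_k$ of a
smaller sample, and that a sample of size $n$ contains many samples of size $k$.
We show that this can take the place of convexity. Two assumptions are used. The
first concerns the norming only.

\begin{itemize}
\item[(N)] $\|B_n\|\to0$, and there are $D\ge1$ and $\gamma\in(0,1]$ such that
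\begin{align*}
 \|B_k^{-1}B_n\|&\le D, & b_n/b_k&\le D\,(n/k)^{1-\gamma} &&\text{for all }k\le n,\\
 \|B_n^{-1}B_k\|&\le D, & b_k/b_n&\le D &&\text{for all }k\le n\le 2k.
\end{align*}
\end{itemize}
It holds if $B_n$ is diagonal with regularly varying entries of negative index
and $b_n$ is regularly varying of index less than one. The second assumption
limits how strongly a single observation can favour a wrong parameter. For a
random variable $F\ge0$ and $p\in[1,\infty]$ consider the inequality
\begin{equation}\label{tail}
 k\,\PP(F>x)\le
 \begin{cases} A\,x^{-p}, & p<\infty,\\ A\,e^{-x/A}, & p=\infty,\end{cases}
 \qquad\text{for all }x\ge1.
\end{equation}
\begin{itemize}
\item[(E$_p$)] For every $R>0$ there is $A\ge1$ such that, for all large $k$,
(\ref{tail}) holds with
$$F=\sup\{f^-(X_1,\theta)/b_k:\ |B_k^{-1}g(\theta)|\le R\}.$$
\end{itemize}
Here $f^-=\max\{-f,0\}$. The condition is trivially true if $f\ge-1$ and
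$b_n\ge1$. Further examples are given in Remark \ref{examples}. Finally, put
$$
 \rho_p:=\min\{1-1/p,\ 1/2\}.
$$

Assume (N), (E$_p$) with $p>1$, and $Z_n\dto Z$. Our main result, Theorem
\ref{main}, says that
\begin{equation}\label{criterion}
 \limsup_{|t|\to\infty}\PP(Z(t)\le0)<\rho_p
\end{equation}
holds if and only if every estimator with $g(\hat\theta_n)\to0$ in probability
and $M_n(\hat\theta_n)^+=O_\PP(b_n)$ satisfies
$B_n^{-1}g(\hat\theta_n)=O_\PP(1)$. In particular, once consistency is known, a
coercive local limit yields the rate of convergence without further work.

Section 2 contains an inequality which transfers information about infima from
small samples to all larger ones. In section 3 we deduce the criterion, in a
form that needs no convergence of $(Z_n)$, and show that it is sharp. Section 4
treats $\epsilon$-optimal solutions, tail bounds and almost sure rates. Two
auxiliary lemmas are proved in the appendix.

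\section{Infima of sums of i.i.d.\ random functions}

We begin with a deterministic fact: if a long list of numbers has a small sum and
not too many large negative entries, then a definite proportion of its sublists
have a small sum as well. Let
$$
 \psi(x):=\frac{x^2}{1+|x|}.
$$

\begin{proposition}\label{population}
Let $q\in(1,2)$, $\rho<1-1/q$, $A<\infty$, and let $(r_s)_{s\in\NN}$ be positive
numbers. Then there is $N\in\NN$ with the following property. If $k\ge N$,
$n\ge Nk$ and $w_1,\ldots,w_n\in\RR$ satisfy
\begin{equation}\label{wcond}
 \frac kn\sum_{i=1}^n w_i\le\frac1N
 \qquad\text{and}\qquad
 \frac kn\sum_{i=1}^n|w_i|^q\,\one\{w_i<-1\}\le A,
\end{equation}
then for some $s\le N$ the proportion of $sk$-element sets
$J\subseteq\{1,\ldots,n\}$ with $\sum_{i\in J}w_i<r_s$ exceeds $\rho$.
\end{proposition}

\begin{proof}
Otherwise there are, for every $N$, numbers $k,n,w_1,\ldots,w_n$ as in the
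statement such that
\begin{equation}\label{contra}
 \PP(\Sigma_s<r_s)\le\rho\quad\text{for all }s\le N,
\end{equation}
where $\Sigma_s$ is the sum of $sk$ entries drawn without replacement. We
suppress the dependence on $N$. Let $W$ be a uniformly drawn entry and
$a:=k\,\EE W\le1/N$. Let $\sigma$ be the smallest number in $[1,\infty)$ with
\begin{equation}\label{sigma}
 \frac{|a|}{\sigma}+k\,\EE\,\psi\Big(\frac{W-\EE W}{\sigma}\Big)\le1.
\end{equation}
By continuity, equality holds whenever $\sigma>1$. Put $V:=(W-\EE W)/\sigma$ and
$\mu_N(dx):=k\,\psi(x)\,\PP(V\in dx)$. These measures have mass at most one. So,
along a subsequence, $\mu_N\to\mu$ weakly on the compact space $[-\infty,\infty]$
and $a/\sigma\to a_0\in[-1,0]$.

Since $|\EE W|\le\sigma$, the inequality $V<-2$ implies $W<-1$ and
$|V|\le2|W|$. Therefore (\ref{wcond}) and $\psi(x)\le|x|$ give
$\int_{x<-2}|x|^{q-1}\mu_N(dx)\le4A$. The integrand is lsc on $[-\infty,\infty]$,
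whence
\begin{equation}\label{mutail}
 \mu(\{-\infty\})=0\qquad\text{and}\qquad\int_{x<-2}|x|^{q-1}\mu(dx)\le4A.
\end{equation}
For $u\in\RR$ the function $\chi_u(x):=(e^{iux}-1-iux)/\psi(x)$ extends
continuously to $[-\infty,\infty]$, with $\chi_u(0)=-u^2/2$ and
$\chi_u(\pm\infty)=\mp iu$. As $\EE V=0$,
$$
 k\,(\EE e^{iuV}-1)=\int\chi_u\,d\mu_N\longrightarrow\int\chi_u\,d\mu.
$$
Because $k\to\infty$, the sum of $k$ independent copies of $W/\sigma$ converges
in distribution to a variable $Y$ with
$\EE e^{iuY}=\exp(iua_0+\int\chi_u\,d\mu)$. This variable is infinitely
divisible, with Gaussian variance $\mu(\{0\})$ and L\'evy measure
$\mu(dx)/\psi(x)$ on $\RR\setminus\{0\}$. One-sided moments of an infinitely
divisible law are finite exactly when those of its L\'evy measure outside
$[-1,1]$ are \cite[Theorem 25.3]{Sato}. With (\ref{mutail}) we obtain
$$
 \EE|Y|<\infty,\qquad \EE(Y^-)^q<\infty,\qquad \EE Y=a_0-\mu(\{\infty\})\le0.
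$$
Since $n/k\to\infty$, Lemma \ref{coupling} in the appendix allows us to pass
from sampling with replacement to sampling without replacement. Thus
\begin{equation}\label{limit}
 \Sigma_s/\sigma\dto Y_1+\ldots+Y_s\quad\text{for every }s\in\NN,
\end{equation}
where the $Y_i$ are independent copies of $Y$.

Assume first that $Y=0$ almost surely. Then $\mu(\RR)=0$ and
$a_0=\mu(\{\infty\})$, so that $a_0=0$ and $\mu=0$. The left side of
(\ref{sigma}) then tends to zero, which forces $\sigma=1$ eventually. By
(\ref{limit}), $\Sigma_1\to0$ in probability. As $r_1>0$, this contradicts
(\ref{contra}).

Hence $\PP(Y=0)<1$. But (\ref{contra}), (\ref{limit}) and the Portmanteau theorem
give $\PP(Y_1+\ldots+Y_s<0)\le\rho<1-1/q$ for all $s$. This is impossible by
Lemma \ref{walk} in the appendix.
\end{proof}

We apply the proposition to the losses at a data-dependent parameter value. In
what follows,
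$$
 e_p(m):=m^{1-p}\quad(p<\infty),\qquad e_\infty(m):=e^{-cm},
$$
where $c$ is the constant of the statement in question.

\begin{theorem}\label{amplify}
Let $p\in(1,\infty]$, $A\ge1$, $0\le\rho<\rho_p$, and let $(r_s)_{s\in\NN}$ be
positive numbers. There are $N\in\NN$ and $c,C>0$, depending only on these data,
such that the following holds. Let $T\subseteq\Theta$ be a Borel set and
$k\ge N$. Assume that $F:=\sup_{\theta\in T}f^-(X_1,\theta)$ satisfies
(\ref{tail}) and that
\begin{equation}\label{small}
 \PP(I_T(M_{sk})<r_s)\le\rho\quad\text{for }s=1,\ldots,N.
\end{equation}
Then for all real $m\ge1$,
$$
 \PP\big(I_T(M_n)\le c\,n/k\ \text{ for some }n\ge mk\big)\le C\,e_p(m).
$$
\end{theorem}

\begin{proof}
Choose $q\in(1,\min\{p,2\})$ and $\rho'$ with $\rho<\rho'<1-1/q$. By (\ref{tail})
there is $A'=A'(p,q,A)$ with $k\,\EE[F^q;F>1]\le A'$. Let $N$ be the integer of
Proposition \ref{population} for $q$, $\rho'$, $A'+1$ and $(r_s)$. Again by
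(\ref{tail}) there is $L=L(p,A,N)\ge1$ with
\begin{equation}\label{L}
 k\,\EE[F;F>L]\le\frac1{8N},\qquad\text{and, if }p=\infty,\quad
 k\,\EE[Fe^{F/(2A)};F>L]\le\frac1{8N}.
\end{equation}
By enlarging $C$ we may assume that $m$ exceeds any given constant, in particular
that $m\ge N$. Put $F_i:=\sup_Tf^-(X_i,\cdot)$ and
$$
 \zeta_i:=\min\{F_i,L\}^q\,\one\{F_i>1\},\qquad \xi_i:=F_i\,\one\{F_i>L\}.
$$
For $n\ge Nk$ and $s\le N$ let $U_{n,s}$ be the proportion of $sk$-element sets
$J\subseteq\{1,\ldots,n\}$ with $\inf_{\theta\in T}\sum_{i\in J}f(X_i,\theta)<r_s$.
We claim that the three inequalities
\begin{equation}\label{good}
 \max_{s\le N}U_{n,s}\le\rho',\qquad
 \frac kn\sum_{i=1}^n\zeta_i\le A'+1,\qquad
 \frac kn\sum_{i=1}^n\xi_i\le\frac1{2N}
\end{equation}
imply $I_T(M_n)\ge n/(2Nk)$. Indeed, suppose that $M_n(\theta)<n/(2Nk)$ for some
$\theta\in T$, and put $w_i:=\max\{f(X_i,\theta),-L\}$. These are real numbers
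with
$$
 f(X_i,\theta)\le w_i\le f(X_i,\theta)+\xi_i
 \qquad\text{and}\qquad |w_i|^q\,\one\{w_i<-1\}\le\zeta_i.
$$
So (\ref{wcond}) holds with $A'+1$ in place of $A$, and Proposition
\ref{population} gives $U_{n,s}>\rho'$ for some $s\le N$. This proves the claim.
It remains to bound the probability that (\ref{good}) fails for some
$n\ge n_0:=\lceil mk\rceil$.

Each $U_{n,s}$ is a U-statistic with a $\{0,1\}$-valued kernel, and its mean is
at most $\rho$ by (\ref{small}). U-statistics, and sample means in particular,
are reverse martingales in $n$ \cite[Chapter 5]{Serfling}. By Doob's inequality,
a Chernoff bound at $n_0$ is therefore valid for the supremum over $n\ge n_0$.
Hoeffding's bound \cite{Hoeffding},
$$
 \EE\exp\big(\lambda(U_{n,s}-\EE U_{n,s})\big)\le
 \exp\Big(\frac{\lambda^2}{8\lfloor n/(sk)\rfloor}\Big),
$$
shows that the first inequality in (\ref{good}) fails for some $n\ge n_0$ with
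probability at most $N\exp(-2\lfloor m/N\rfloor(\rho'-\rho)^2)$.

For the second inequality choose $\lambda>0$ with $A'e^{\lambda L^q}\le A'+1/2$.
Then $k(\EE e^{\lambda\zeta_1}-1)\le\lambda(A'+1/2)$, and the corresponding
probability is at most $e^{-\lambda m/2}$. If $p=\infty$, the third inequality
is treated in the same way. For $\lambda=1/(2A)$ we have
$k(\EE e^{\lambda\xi_1}-1)\le\lambda/(8N)$ by (\ref{L}), which gives the bound
$e^{-3\lambda m/(8N)}$.

Finally let $p<\infty$. We use the truncation argument of Fuk and Nagaev
\cite{FN}. Let $u\ge m$. If the third inequality fails for some $n\in[uk,2uk]$,
then $\sum_{i\le2uk}\xi_i>2x$, where $x:=u/(4N)$. Put $y:=x(q-1)/(p-1)$. We may
assume $y\ge1$. By (\ref{tail}),
$$
 \PP\big(\max_{i\le2uk}\xi_i>y\big)\le2uAy^{-p}.
$$
For the variables $\xi_i\one\{\xi_i\le y\}$, $i\le2uk$, the means add up to at
most $x$ by (\ref{L}), and the second moments add up to at most
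$v:=2uA'y^{2-q}$. By Bennett's inequality their sum exceeds $2x$ with
probability at most
$$
 \Big(\frac{ev}{xy}\Big)^{x/y}=\big(8eA'N\,y^{1-q}\big)^{(p-1)/(q-1)}.
$$
Both bounds are constant multiples of $u^{1-p}$. Summation over $u=2^jm$,
$j\ge0$, finishes the proof, with a sufficiently small $c<1/(2N)$.
\end{proof}

The constants in Theorem \ref{amplify} do not depend on the size or the geometry
of $T$. The use of infima over groups of observations goes back to the theory of
consistency. Closest in spirit is Perlman \cite{Perlman}, who gives necessary and
sufficient conditions for the strong consistency of all approximate maximum
likelihood estimators. There the set $T$ is fixed, whereas we need a bound that
is uniform over all scales. Proposition \ref{population} is related to Feige's
inequality \cite{Feige} and to its use by Alon, Huang and Sudakov \cite{AHS} for
counting subsets with non-negative sum.

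\section{A necessary and sufficient condition for stochastic boundedness}

In order to avoid any convergence assumption we introduce
$$
 \pi(t):=\lim_{r\downarrow0}\ \limsup_{n\to\infty}\ \PP\big(I_{B(t,r)}(Z_n)<r\big),
 \qquad t\in E.
$$
The limit in $r$ exists by monotonicity. In the convergent case $\pi$ is the
function appearing in (\ref{criterion}).

\begin{lemma}\label{pi}
If $Z_n\dto Z$ in $(S,\tau_e)$, then $\pi(t)=\PP(Z(t)\le0)$ for all $t\in E$.
\end{lemma}

\begin{proof}
The open set $\{I_{B(t,r)}<r\}$ is contained in the closed set
$\{I_{\overline B(t,r)}\le r\}$. By lower semicontinuity both decrease to
$\{h\in S:h(t)\le0\}$ as $r\downarrow0$. Now apply the Portmanteau theorem.
\end{proof}

By an \emph{estimator} $\hat\theta_n$ we mean a universally measurable
$\Theta$-valued function of $X_1,\ldots,X_n$.

\begin{theorem}\label{main}
Assume {\rm(N)} and {\rm(E$_p$)} for some $p\in(1,\infty]$. Then the following
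statements are equivalent:
\begin{itemize}
\item[(1)] $\limsup_{|t|\to\infty}\pi(t)<\rho_p$.
\item[(2)] $\pi(t)\to0$ as $|t|\to\infty$.
\item[(3)] Every sequence of estimators with $g(\hat\theta_n)\to0$ in probability
and $M_n(\hat\theta_n)^+=O_\PP(b_n)$ satisfies
$B_n^{-1}g(\hat\theta_n)=O_\PP(1)$.
\item[(4)] There are positive constants $\delta,R,c,C,k_*$ such that the sets
$$T_k:=\{\theta:\ |g(\theta)|\le\delta,\ |B_k^{-1}g(\theta)|\ge R\}$$
satisfy, for all $k\ge k_*$ and all real $m\ge1$,
$$
 \PP\big(I_{T_k}(M_n)\le c\,(n/k)\,b_k\ \text{ for some }n\ge mk\big)\le C\,e_p(m).
$$
\end{itemize}
If $Z_n\dto Z$ in $(S,\tau_e)$, then they are also equivalent to
\begin{itemize}
\item[(5)] $Z(t)\to\infty$ as $|t|\to\infty$, almost surely.
\end{itemize}
\end{theorem}

\begin{proof}
Iterating the second line of (N) shows that, for every $s\in\NN$,
$$
 D_s:=\sup_{k\le n\le sk}\max\{\|B_n^{-1}B_k\|,\ b_k/b_n\}<\infty,
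$$
where the supremum extends over both $k$ and $n$.

\medskip
Assume that (1) holds. We prove (4), first for a single shell. Choose
$\rho<\rho_p$ and $R_0>0$ with $\pi(t)<\rho$ for $|t|\ge R_0$. Put $R:=DR_0$ and
$$
 K:=\{t:R\le|t|\le DR\},\qquad K_s:=\{t:R_0\le|t|\le D_sDR\}.
$$
By (N), $B_{sk}^{-1}B_kK\subseteq K_s$ for all $k$ and $s$. Every $t\in K_s$ has
a radius $r(t)>0$ with $\PP(I_{B(t,r(t))}(Z_n)<r(t))\le\rho$ for all large $n$.
Finitely many of the balls $B(t,r(t)/2)$ cover $K_s$. If $r_s'$ is the smallest
of their radii, there is $n_s$ such that
\begin{equation}\label{uniform}
 \PP\big(I_{B(t,r'_s)}(Z_n)<r'_s\big)\le\rho
 \quad\text{for all }t\in K_s\text{ and }n\ge n_s.
\end{equation}
Put $r_s:=\min\{1,r_s'/D_s\}$, and let $A$ be the constant in (E$_p$) for the
radius $DR+1$. Let $N,c,C$ be given by Theorem \ref{amplify} for these data, and
put $r:=\min_{s\le N}r_s$. Choose an integer $k_*\ge\max\{2,N,n_1,\ldots,n_N\}$
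from which on the inequality in (E$_p$) is valid.

For $t\in K$ and $k\ge k_*$ consider $T=\{\theta:B_k^{-1}g(\theta)\in B(t,r)\}$.
If $s\le N$, $\theta\in T$ and $M_{sk}(\theta)/b_k<r_s$, then
$$
 B_{sk}^{-1}g(\theta)\in B(B_{sk}^{-1}B_kt,\,r_s')
 \qquad\text{and}\qquad M_{sk}(\theta)/b_{sk}<r_s'.
$$
By (\ref{IG}) and (\ref{uniform}), condition (\ref{small}) holds for the function
$f/b_k$, and so Theorem \ref{amplify} applies to it. Cover $K$ by finitely many
balls $B(t,r)$ with $t\in K$. After enlarging $C$ we obtain for the shells
$H_k:=\{\theta:B_k^{-1}g(\theta)\in K\}$ that
\begin{equation}\label{shell}
 \PP\big(I_{H_k}(M_n)\le c\,(n/k)\,b_k\ \text{ for some }n\ge mk\big)\le C\,e_p(m)
\end{equation}
for all $k\ge k_*$ and $m\ge1$.

Next we join the shells. Choose $\delta>0$ such that $|B_l^{-1}y|<R$ whenever
$|y|\le\delta$ and $l<2k_*$. Given $k\ge k_*$, put $k_j:=\lceil k/2^j\rceil$, and
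let $J$ be the largest index with $k_J\ge k_*$. Then
$k_{j+1}\le k_j\le2k_{j+1}$, and in particular $k_J<2k_*$. For $\theta\in T_k$ let
$j\le J$ be the largest index with $|B_{k_j}^{-1}g(\theta)|\ge R$. By the choice
of $\delta$ we have $j<J$, and therefore
$$
 |B_{k_j}^{-1}g(\theta)|\le D\,|B_{k_{j+1}}^{-1}g(\theta)|<DR.
$$
Thus $T_k\subseteq\bigcup_{0\le j<J}H_{k_j}$. Moreover, for $0\le j<J$,
$$
 b_k/k\le D\,b_{k_j}/k_j\qquad\text{and}\qquad k\ge\max\{1,2^{j-1}\}\,k_j.
$$
By (\ref{shell}), the probability in (4), with $c/D$ in place of $c$, is at most
$$
 C\sum_{j\ge0}e_p\big(m\max\{1,2^{j-1}\}\big).
$$
This is bounded by a constant multiple of $e_p(m)$, which proves (4).

\medskip
Assume that (4) holds. For $m\in\NN$ and large $n$ put $k:=\lfloor n/m\rfloor$,
so that $mk\le n\le2mk$. Then $|B_n^{-1}g(\theta)|\ge D_{2m}R$ implies
$|B_k^{-1}g(\theta)|\ge R$, and (N) gives $(n/k)b_k\ge m^\gamma b_n/D$. Taking $m$
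large, we find for all $a,\eta>0$ a radius $R'$ with
\begin{equation}\label{escape}
 \limsup_{n\to\infty}\PP\big(\exists\,\theta:\ |g(\theta)|\le\delta,\
 |B_n^{-1}g(\theta)|\ge R',\ M_n(\theta)\le ab_n\big)\le\eta.
\end{equation}
This yields (3).

\medskip
Assume that (2) fails. Then there are $\eta>0$ and points $t_l$ with
$|t_l|\to\infty$ and $\pi(t_l)>\eta$. Choose sample sizes $\nu_1<\nu_2<\ldots$
with
$$
 \PP\big(I_{B(t_l,1/l)}(Z_{\nu_l})<1/l\big)>\eta
 \qquad\text{and}\qquad \|B_{\nu_l}\|(|t_l|+1)\le1/l.
$$
By the Jankov--von Neumann theorem \cite[Proposition 7.49]{BS} there is an
estimator $\hat\theta_{\nu_l}$ which lies in
$$
 \{\theta:\ B_{\nu_l}^{-1}g(\theta)\in B(t_l,1/l),\ M_{\nu_l}(\theta)<b_{\nu_l}/l\}
$$
whenever this set is non-empty, and equals $\theta_0$ otherwise. For all other
$n$ put $\hat\theta_n:=\theta_0$. Then $g(\hat\theta_n)\to0$ and
$M_n(\hat\theta_n)^+/b_n\to0$. But by (\ref{IG}) we have
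$|B_{\nu_l}^{-1}g(\hat\theta_{\nu_l})|\ge|t_l|-1$ with probability greater than
$\eta$, so (3) fails. Since (2) trivially implies (1), the statements (1)--(4)
are equivalent.

\medskip
Finally, let $Z_n\dto Z$ and assume (4). For $a,\eta,R'$ as in (\ref{escape})
consider the open set $G=\{t:R'<|t|<R''\}$. As $\|B_n\|\to0$, the set $B_nG$
eventually lies in $\overline B(0,\delta)$. So (\ref{IG}), (\ref{escape}) and the
Portmanteau theorem give $\PP(I_G(Z)<a)\le\eta$. Letting $R''\to\infty$ we get
$\PP(\liminf_{|t|\to\infty}Z(t)<a)\le\eta$, and (5) follows. Conversely, (5)
implies (2) by Lemma \ref{pi} and dominated convergence.
\end{proof}

The standard way to obtain (3) is Theorem 3.2.5 of van der Vaart and Wellner
\cite{VW}, see also Kim and Pollard \cite{KP}. It requires a growth condition on
the risk and a bound on the expected modulus of the empirical process over a
whole range of radii. Ibragimov and Has'minskii \cite{IH} and Yoshida
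\cite{Yoshida} obtain tail bounds from moment conditions that likewise extend
beyond the local scale. The recent bounds of Zekhnini, Escande and Iutzeler
\cite{ZEI} for non-convex losses assume subgaussian increments and quadratic
growth. All these conditions are sufficient ones, and the decomposition into
shells used above is borrowed from this literature. Theorem \ref{main} gives a
condition that is also necessary, and that involves only the probability of a
single event at the local scale. It does not contain the quoted results, since
it needs (E$_p$) and its constants are not explicit. Note also that necessity
refers to the whole class of estimators in (3), not to one particular minimizer.

As a by-product, $\limsup_{|t|\to\infty}\pi(t)$ never lies in the interval
$(0,\rho_p)$. The next result shows that neither $\rho_p$ nor the range of $p$
can be improved.

\begin{proposition}\label{sharp}
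There are models with $\Theta=\RR$, $g(\theta)=\theta$, $\theta_0=0$ and $f$
continuous in $\theta$, in which {\rm(N)} holds, $0$ is the unique minimizer of
$\EE f(X_1,\cdot)$, $Z_n\dto Z$, and the exact minimizers $\hat\theta_n$ of $M_n$
are consistent, but $B_n^{-1}\hat\theta_n$ is not stochastically bounded. In
addition, either of the following can be arranged:
\begin{itemize}
\item[(a)] For a given $p\in(1,\infty]$, {\rm(E$_p$)} holds and
$\PP(Z(t)\le0)=\rho_p$ for all $t\ne0$.
\item[(b)] {\rm(E$_1$)} holds and $Z(t)=t^2-t\xi$ with $\xi$ standard normal.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $\alpha:=\min\{p,2\}$, and let $X_1$ be centered and $\alpha$-stable with
no positive jumps, so normal if $\alpha=2$. Then
$\PP(X_1\le0)=1-1/\alpha=\rho_p$, see \cite[Section VIII.1]{Bertoin}. Put
$$
 f(x,\theta):=\theta^4+|\theta|x,\qquad B_n:=n^{-1/\alpha},\qquad b_n:=1.
$$
The variable $F$ in (E$_p$) is at most $Rk^{-1/\alpha}X_1^-$, so (E$_p$) holds.
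The process $Z_n$ has the same law as $n^{1-4/\alpha}t^4+|t|X_1$, which converges
locally uniformly to $Z(t)=|t|X_1$. If $\overline X_n$ is the sample mean, then
$|\hat\theta_n|=(\overline X_n^{\,-}/4)^{1/3}\to0$ almost surely. But
$B_n^{-1}|\hat\theta_n|$ has the same law as
$n^{(4/\alpha-1)/3}(X_1^-/4)^{1/3}$, which is not stochastically bounded.

(b) Partition $\NN$ into consecutive blocks $G_4,G_5,\ldots$, where $G_l$ has
$l^2$ elements, and put $n_l:=l\,4^{\max G_l}$. For $j\in G_l$ let
$$
 p_j:=\frac1{l\,n_l},\qquad h_j:=2n_l4^{-j},\qquad\text{so that}\quad
 p_jh_j=\frac2l\,4^{-j}\quad\text{and}\quad\sum_jp_j<1.
$$
Let $\varphi_j:\RR\to[0,1]$ be continuous, equal to one at $2^{-j}$ and zero
outside $[\frac342^{-j},\frac542^{-j}]$. These intervals are disjoint. Let
$X_1=(\xi,J)$ with independent components, where $\xi$ is standard normal,
$\PP(J=j)=p_j$ for $j\ge1$, and $J=0$ otherwise. With $h_0\varphi_0:=0$ define
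$$
 f(X_1,\theta):=\theta^2-\theta\xi-h_J\varphi_J(\theta),\qquad
 B_n:=n^{-1/2},\qquad b_n:=1.
$$
Then $\EE f(X_1,\theta)\ge\theta^2/9$. Since $\EE h_J<\infty$, the last term of
$f$ obeys the uniform law of large numbers, and hence $\hat\theta_n\to0$ almost
surely. For $|\theta|\le Rn^{-1/2}$ this term is bounded in absolute value by
$\Gamma_n:=h_J\one\{2^{-J}\le2Rn^{-1/2}\}$, and $n\,\EE\Gamma_n\to0$ because
$p_jh_j=o(4^{-j})$. This gives (E$_1$) by Markov's inequality. It also gives
$Z_n\dto t^2-t\xi$ in the topology of locally uniform convergence.

Now let $n=n_l$. With probability $1-(1-l/n_l)^{n_l}\to1$ some observation has a
second component $j\in G_l$. On this event, with $y:=\sqrt n\,2^{-j}\ge\sqrt l$,
$$
 M_n(2^{-j})\le-y^2-y\,n^{-1/2}\sum_{i=1}^n\xi_i.
$$
So $\inf M_{n_l}\to-\infty$ in probability, whereas $I_{[-R,R]}(Z_n)=O_\PP(1)$
for every $R$. Hence $\sqrt{n_l}\,|\hat\theta_{n_l}|\to\infty$ in probability.
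\end{proof}

\begin{remark}\label{examples}
In the three classical regimes, (E$_p$) and (\ref{criterion}) are immediate.

(1) Let $B_n=n^{-1/2}$, $b_n=1$ and $f^-(x,\theta)\le\ell(x)|\theta-\theta_0|$ with
$\EE\,\ell(X_1)^p<\infty$ for some $p\ge2$. Then (E$_p$) follows from Markov's
inequality. If $Z(t)$ has mean of exact order $|t|^2$ and variance $O(|t|^2)$,
then (\ref{criterion}) follows from Chebyshev's inequality.

(2) In cube root problems \cite{KP} with bounded loss we have $B_n=n^{-1/3}$ and
$b_n=n^{1/3}$. The variable $F$ is eventually at most one, so (E$_\infty$) holds.
If $Z(t)$ has mean of exact order $|t|^2$ and variance $O(|t|)$, then
(\ref{criterion}) holds as before.

(3) In threshold models $B_n=1/n$, $b_n=1$ and
$f^-(X_1,\theta)\le V\,\one\{|U-\theta_0|\le|\theta-\theta_0|\}$. If $U$ has a
bounded density and $\EE[V^p\mid U]$ is bounded for some $p>1$, then (E$_p$)
holds. A two-sided compound Poisson limit whose jumps have positive mean
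satisfies (\ref{criterion}) by the law of large numbers.
\end{remark}

\begin{remark}
For losses $f\ge-1$ Theorem \ref{main} needs no further assumption on the model.
Let $g(\theta)$ be the distance of $\theta$ from $\theta_0$, let $b_n=1$, and let
$B_n=\delta_n\downarrow0$ with $\sup_n\delta_n/\delta_{2n}<\infty$. Then all
consistent estimators with $M_n(\hat\theta_n)^+=O_\PP(1)$ converge at the rate
$\delta_n$ if and only if
$$
 \limsup_{t\to\infty}\ \lim_{r\downarrow0}\ \limsup_{n\to\infty}\
 \PP\big(\exists\,\theta:\ |g(\theta)/\delta_n-t|<r,\ M_n(\theta)<r\big)<\tfrac12.
$$
Here $\Theta$ may be infinite-dimensional.
\end{remark}

\section{Applications to sets of $\epsilon$-optimal solutions}

Let $\epsilon_n\ge0$ be random variables converging in probability to a constant
$\epsilon\ge0$, and put $A_n:=A(Z_n,\epsilon_n)$. This set contains
$B_n^{-1}g(\theta)$ for every $\theta$ with
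$M_n(\theta)\le\inf M_n+\epsilon_nb_n$. We replace the usual boundedness
assumption by consistency:
\begin{equation}\label{consistent}
 \PP\big(\emptyset\ne B_nA_n\subseteq\overline B(0,\delta')\big)\to1
 \quad\text{for every }\delta'>0.
\end{equation}
Recall that the \emph{upper Fell topology} on the closed subsets of $E$ is
generated by the families of sets missing a given compact set. Adding the
families of sets hitting a given open set yields the \emph{Fell topology}.

\begin{theorem}\label{argmin}
Assume {\rm(N)}, {\rm(E$_p$)} with $p\in(1,\infty]$, $Z_n\dto Z$ in $(S,\tau_e)$,
(\ref{criterion}) and (\ref{consistent}). Then $A(Z,\epsilon)$ is almost surely
non-empty and compact, and the following statements hold:
\begin{itemize}
\item[(1)] For every $\eta>0$ there is a compact $K\subseteq E$ with
$\liminf_n\PP(\emptyset\ne A_n\subseteq K)\ge1-\eta$.
\item[(2)] If $\xi_n$ are random variables in $E$ with $\PP(\xi_n\in A_n)\to1$,
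then
$$
 \limsup_{n\to\infty}\PP(\xi_n\in H)\le\PP(A(Z,\epsilon)\cap H\ne\emptyset)
 \quad\text{for all closed }H\subseteq E.
$$
\item[(3)] If $\epsilon=0$ and $Z$ has almost surely only one minimizer $\xi$,
then $\xi_n\dto\xi$, and $A_n\dto\{\xi\}$ in the Fell topology.
\item[(4)] If almost surely $Z$ does not take the value $-\infty$, then
$A_n\dto A(Z,\epsilon)$ in the Fell topology, provided that $\epsilon>0$ lies
outside a countable set depending only on the law of $Z$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{pi} and Theorem \ref{main}, $Z$ is almost surely coercive and
(\ref{escape}) holds. Also $Z(0)\le0$ almost surely, because
$\{h\in S:h(0)\le0\}$ is closed. Hence $A(Z,\epsilon)$ is non-empty and compact.

Take $R'$ from (\ref{escape}) with $a=\epsilon+1$. Every $t\in A_n$ satisfies
$Z_n(t)\le\epsilon_n$. If $\epsilon_n<a$, $|B_nt|<\delta$ and $|t|>R'$, then
(\ref{IG}), applied to a small ball around $t$, shows that the event in
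(\ref{escape}) occurs. Together with (\ref{consistent}) this gives (1) with
$K=\overline B(0,R')$.

By Theorem 5 of Ferger \cite{Ferger}, $A_n\dto A(Z,\epsilon)$ in the upper Fell
topology. In particular
$$
 \limsup_n\PP(A_n\cap H\cap K\ne\emptyset)\le\PP(A(Z,\epsilon)\cap H\ne\emptyset),
$$
and (2) follows from (1). In the situation of (3), statement (2) is the
Portmanteau condition for $\xi_n\dto\xi$. Theorem 6 of \cite{Ferger} gives Fell
convergence when $\epsilon=0$, the minimizer of $Z$ is unique and (1) holds. This
proves (3).

For (4) we adapt a standard argument on level sets, see \cite[Chapter 7]{RW}.
Exclude the atoms of the countably many variables $I_G(Z)-I_E(Z)$, where $G$ is
an open ball with rational center and radius. For any other $\epsilon>0$, almost
surely,
\begin{equation}\label{strict}
 G\cap A(Z,\epsilon)\ne\emptyset\ \Longrightarrow\ I_G(Z)<I_E(Z)+\epsilon
\end{equation}
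for all such balls, and hence for all open $G$. Let $R_n:=\sup_{t\in A_n}|t|$,
with $R_n:=\infty$ if $A_n=\emptyset$. Every subsequence of
$(Z_n,\epsilon_n,R_n)$ has a further subsequence converging in distribution in
the compact space $S\times[0,\infty]^2$. By (1) the last component of the limit
is finite. By Skorokhod's representation theorem we may assume almost sure
convergence. Then the sets $A_n$ are eventually non-empty and contained in a
(random) compact set $K$, so that
$$
 I_E(Z)\le I_K(Z)\le\liminf I_K(Z_n)=\liminf I_E(Z_n)\le\limsup I_E(Z_n)\le I_E(Z).
$$
If an open set $G$ meets $A(Z,\epsilon)$, then (\ref{strict}) gives
$I_G(Z_n)<I_E(Z_n)+\epsilon_n$ eventually, so $G$ meets $A_n$. If a compact set
$K'$ misses $A(Z,\epsilon)$, then $I_{K'}(Z)>I_E(Z)+\epsilon$, so eventually $K'$
misses $A_n$. This is Fell convergence.
\end{proof}

\begin{remark}
Consistency is needed only to exclude parameters at a fixed positive distance.
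Restrict the minimization to $\{|g|\le\delta\}$, with $\delta$ from Theorem
\ref{main}(4), by setting $f=\infty$ elsewhere. For large $n$ this does not change
$Z_n$ on a given bounded set, so the epi-limit remains $Z$. The sets $A_n$ are now
non-empty by compactness, and (\ref{consistent}) follows from (\ref{escape}). For
the restricted problem, Theorem \ref{argmin} therefore holds without assumption
(\ref{consistent}).
\end{remark}

Although the hypothesis of Theorem \ref{main} is qualitative, its conclusion is
quantitative. We spell this out for power rates.

\begin{corollary}\label{tails}
Let $B_n$ be $n^{-\kappa}$ times the identity, where $\kappa>0$. Assume {\rm(N)},
{\rm(E$_p$)} with $p\in(1,\infty]$, and statement (1) of Theorem \ref{main}. Then
there are $\delta,c,C>0$ such that
$$
 \Delta_n:=\sup\{|g(\theta)|:\ |g(\theta)|\le\delta,\ M_n(\theta)\le0\}
$$
satisfies, for all $n\in\NN$ and $x\ge1$,
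$$
 \PP(n^\kappa\Delta_n>x)\le
 \begin{cases} C\,x^{-(p-1)/\kappa}, & p<\infty,\\
 C\exp(-c\,x^{1/\kappa}), & p=\infty.\end{cases}
$$
If $p=\infty$, then moreover $\Delta_n=O\big((n^{-1}\log\log n)^\kappa\big)$ almost
surely.
\end{corollary}

\begin{proof}
Take the constants of Theorem \ref{main}(4) with $k_*\ge2$, and decrease $\delta$
so that $k_*^\kappa\delta<R$. It suffices to consider $x\ge2^\kappa R$. Put
$k:=\lceil n(R/x)^{1/\kappa}\rceil$. If $n^\kappa\Delta_n>x$, then
$M_n(\theta)\le0$ for some $\theta\in T_k$. For $k<k_*$ the set $T_k$ is empty.
For $k\ge k_*$ we have $n/k\ge\frac12(x/R)^{1/\kappa}\ge1$, and Theorem
\ref{main}(4) with $m=n/k$ gives the tail bound.

If $p=\infty$, apply Theorem \ref{main}(4) for large $j$ with $m=(2/c)\log j$ and
$k=\lfloor2^j/m\rfloor$. The probabilities are at most $Cj^{-2}$. By the
Borel--Cantelli lemma, almost surely for all large $j$, we have
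$\Delta_n\le Rk^{-\kappa}$ whenever $2^j\le n<2^{j+1}$.
\end{proof}

Consequently, for estimators with $|g(\hat\theta_n)|\le\delta$ and
$M_n(\hat\theta_n)\le0$, distributional convergence of $n^\kappa g(\hat\theta_n)$
entails convergence of all absolute moments of order less than $(p-1)/\kappa$. In
the cube root problems of Remark \ref{examples}(2), the local limit alone gives
the tail bound $C\exp(-cx^3)$ and the almost sure rate $(n^{-1}\log\log n)^{1/3}$
for such estimators.

\section{Appendix}

The constant $\rho_p$ comes from the following consequence of the classical
fluctuation identities for random walks.

\begin{lemma}\label{walk}
Let $q\in(1,2)$, and let $Y,Y_1,Y_2,\ldots$ be i.i.d.\ with $\EE|Y|<\infty$,
$\EE Y\le0$, $\EE(Y^-)^q<\infty$ and $\PP(Y=0)<1$. Then the sums
$S_s:=Y_1+\ldots+Y_s$ satisfy
$$
 \rho:=\sup_{s\ge1}\PP(S_s<0)\ge1-1/q.
$$
\end{lemma}

\begin{proof}
If $\EE Y<0$, then $\rho=1$ by the law of large numbers. So let $\EE Y=0$. Then
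$\EE Y^+>0$, and the ladder epochs $\tau:=\min\{s\ge1:S_s\ge0\}$ and
$\tau':=\min\{s\ge1:S_s<0\}$ are almost surely finite. Put $S_0:=0$ and, for
$z\in[\frac12,1)$,
$$
 \alpha:=1-\EE z^\tau,\quad \alpha':=1-\EE z^{\tau'},\quad
 h:=\EE[z^\tau S_\tau],\quad h':=\EE[z^{\tau'}|S_{\tau'}|].
$$
Both $h$ and $h'$ are bounded by $\sum_sz^s\EE|S_s|<\infty$. We use the
Wiener--Hopf factorisation, the formula of Sparre Andersen and the duality lemma
\cite[Sections XII.2, XII.7 and XVIII.3]{Feller}. With
$Q_z(dy):=\EE[z^\tau;S_\tau\in dy]$ they read
\begin{gather}
 1-z\,\EE e^{iuY}=\big(1-\EE[z^\tau e^{iuS_\tau}]\big)
 \big(1-\EE[z^{\tau'}e^{iuS_{\tau'}}]\big),\label{WH}\\
 \alpha=\exp\Big(-\sum_{s\ge1}\frac{z^s}{s}\,\PP(S_s\ge0)\Big),\label{SA}\\
 U_z(dy):=\sum_{s\ge0}z^s\,\PP(\tau'>s,\ S_s\in dy)=\sum_{l\ge0}Q_z^{*l}(dy).
 \label{dual}
\end{gather}
Evaluating (\ref{WH}) and its derivative at $u=0$ gives
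\begin{equation}\label{two}
 \alpha\alpha'=1-z\qquad\text{and}\qquad \alpha'h=\alpha h'.
\end{equation}
Below, $C$ denotes constants that do not depend on $z$. The event $\{\tau=1\}$
shows that $h\ge\frac12\EE Y^+$. Decomposing according to the last step before
$\tau'$, and using $\EE(Y^-)^q<\infty$, we find
$$
 h'=z\int_{[0,\infty)}\EE(Y+y)^-\,U_z(dy)\le C\int_{[0,\infty)}(1+y)^{1-q}\,U_z(dy).
$$
By (\ref{dual}), $U_z$ has total mass $1/\alpha\ge1$ and is dominated by the
renewal measure of $S_\tau$. Since $\PP(S_\tau>0)>0$, the latter is uniformly
bounded on intervals of length one. Splitting the integral at $y=1/\alpha$ yields
$$
 h'\le C\sum_{0\le l\le1/\alpha}(1+l)^{1-q}+C\,\alpha^{q-1}\alpha^{-1}
 \le C\,\alpha^{q-2}.
$$
By (\ref{SA}), $\alpha\le(1-z)^{1-\rho}$. Together with (\ref{two}) we arrive at
$$
 1-z=\alpha^2h'/h\le C\,\alpha^q\le C\,(1-z)^{q(1-\rho)}.
$$
Letting $z\uparrow1$ gives $q(1-\rho)\le1$.
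\end{proof}

The last lemma compares sampling with and without replacement by a coupling in
the manner of H\'ajek \cite{Hajek}.

\begin{lemma}\label{coupling}
Let $V$ be a uniformly drawn entry of $v_1,\ldots,v_n\in\RR$, where $n\ge2$. Let
$k,s\in\NN$ with $sk\le n$ and $k\,\EE\psi(V)\le1$, and put $R:=\sqrt{n/k}$. The
sums of $sk$ entries drawn with and without replacement can be coupled so that
their difference $\Delta$ satisfies
$$
 \PP(|\Delta|>\eta)\le\Big(s+\frac{s^2}{\eta^2}\Big)\frac{1+R}{R^2}
 \quad\text{for all }\eta>0.
$$
\end{lemma}

\begin{proof}
Put $\ell:=sk$ and draw $\ell$ indices with replacement. List the distinct ones in
order of appearance, and continue by drawing without replacement from the
remaining indices until there are $\ell$ distinct indices $j_1,\ldots,j_\ell$. Let
$m_l\ge0$ be the multiplicity of $j_l$ in the original draw. By invariance under
permutations of $\{1,\ldots,n\}$, the vector $(j_l)$ is a uniform sample without
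replacement and is independent of $(m_l)$. We have
$\Delta=\sum_l(m_l-1)v_{j_l}$, where
$$
 \sum_l(m_l-1)=0,\qquad
 \EE\sum_l(m_l-1)^2=\EE\sum_lm_l(m_l-1)=\frac{\ell(\ell-1)}n.
$$
Define $\Delta'$ and $V'$ like $\Delta$ and $V$, with $v_i\one\{|v_i|\le R\}$ in
place of $v_i$. Then
$$
 \PP(\Delta\ne\Delta')\le\ell\,\PP(|V|>R)\le\frac s{\psi(R)}=s\,\frac{1+R}{R^2}.
$$
Two truncated entries drawn without replacement have covariance
$-\mathrm{Var}(V')/(n-1)$, and $x^2\le(1+R)\psi(x)$ for $|x|\le R$. Therefore
$$
 \EE\Delta'^2=\frac{\ell(\ell-1)}{n-1}\,\mathrm{Var}(V')
 \le\frac{\ell^2}n\cdot\frac{1+R}k=s^2\,\frac{1+R}{R^2}.
$$
Chebyshev's inequality completes the proof.
\end{proof}

\end{document}
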